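# On Weak Restricted-Focus-of-Attention Learnability of Decision Lists

Claude

*Autonomous unpublished manuscript*

## Abstract

A learner in the $r$-Restricted-Focus-of-Attention ($r$-RFA) model sees the label of each example and $r$ of its $n$ attributes. Birkendorf, Dichterman, Jackson, Klasner and Simon proved that $k$-decision lists cannot be learned to arbitrary accuracy if $r<\lfloor (n+k)/2\rfloor$.

We show that, for all but very narrow lists, one cannot even do noticeably better than guessing with essentially this focus. If $k\ge\log^3n$, then a learner with focus $(n+k)/2-o(n)$ has advantage at most $2^{-n^{1/4}}$, however many examples it draws. Once $k$ exceeds a bound of the form $n^{o(1)}$, the advantage is at most $2^{-2^{k/n^{o(1)}}}$. The latter result is tight in two respects. Focus $k$ already gives advantage $2^{-2^{O(k\log n)}}$, and at focus $n/2+\sqrt{kn}$ the advantage rises above $2^{-n}$. For large constant $k$, we show that the best advantage is $2^{-n^{\Theta(k)}}$ for every focus between $k$ and $n^{1-\delta}$.

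## 1 Introduction

Suppose that a laboratory wants to find out which of $n$ test results indicate that a specimen is contaminated. Labeled specimens are plentiful, but each is only large enough for $r$ tests. The laboratory may have to accept that a nearly perfect rule is out of reach. Can it at least find a rule that is right 51 percent of the time?

This is a question of weak learning in the RFA model of Ben-David and Dichterman [BDD93]. Birkendorf et al. [BDJ+98] studied the class $k$-DL of $k$-decision lists in this model. Their main hardness result, Theorem 4.1, says that $k$-DL is not $r$-RFA learnable for $r<\lfloor(n+k)/2\rfloor$. In other words, *some* positive error is unavoidable. The theorem does not say how large this error is, and it leaves room for a learner whose error is exponentially small.

We strengthen the conclusion to an error extremely close to $1/2$. Write the best achievable error as $(1-\mathrm{adv}(n,k,r))/2$, and let $\lambda=2^{\sqrt{\log n}}$. Our main theorem states that, for an absolute constant $C$,

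$$\mathrm{adv}(n,k,r)\le 2^{-2^{k/\lambda^C}}\qquad\text{if }k\ge\lambda^C\text{ and }r\le\frac{n+k}{2}-\frac n\lambda .$$

The exponent $k/\lambda^C$ is optimal up to a factor $n^{o(1)}$. For $\lambda^{C+1}\le k=o(n)$, the bound on $r$ is optimal up to $o(n)$. We also prove versions for polylogarithmic and for constant $k$. Compared with [BDJ+98], we give up $o(n)$ attributes and need a lower bound on $k$. Some such bound is necessary, since for $k=o(\log n)$ a focus of $o(n)$ suffices for error $1/n$.

The closest techniques come from approximate degree, which is dual to indistinguishability by small sets of coordinates [BIVW16]. Beigel [Bei94] showed that 1-decision lists can have exponentially small margin in degrees well below $\sqrt n$. Podolskii [Pod08] obtained superexponential weight bounds for perceptrons in degrees up to a small power of $n$. Bun and Thaler [BT17, BT19] reached degree $n^{1-\delta}$, also with large error, by iterated amplification in circuits whose depth grows with $1/\delta$. Sherstov [She22] reached degree $n^{1-\delta}$ and error $1/2-n^{-O(1)}$ with DNF and CNF formulas of constant width. We need degree close to $n/2$, a doubly exponentially small margin, and perfect indistinguishability of the labeled examples, all at once.

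We take the plan of iterated amplification from [BT17, BT19, She22]. Our amplification step is a secret sharing scheme, analyzed by means of a Pólya urn. Once the margin is small enough, a clock lets us use the same variables exponentially many times. A sparse linear code then raises the focus to nearly $n/2$.

## 2 Definitions

Logarithms are to base 2, and labels are $\pm1$.

### 2.1 The Learning Model

A *scenario* $\langle f,D\rangle$ consists of a target function and a distribution on its domain. In each call to the $r$-RFA oracle, the learner names at most $r$ coordinates. The oracle draws a fresh $x$ from $D$ and returns these coordinates together with $f(x)$. Learners may be adaptive and randomized. They must halt with probability 1, but their time and sample size are otherwise unrestricted, and so is the hypothesis $h$.

**Definition 2.1 (Advantage)** *Let*
$$\mathrm{adv}(n,k,r)=\sup_A\ \inf_{f,D}\ \mathbf E[f(x)h(x)].$$
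*Here $A$ ranges over $r$-RFA learners, $f$ over $k$-decision lists on $\{0,1\}^n$, and $D$ over all distributions. The expectation is over the output $h$ of $A$ and an independent $x$ drawn from $D$.*

### 2.2 Decision Lists

Our intermediate constructions use products $X=\Sigma_1\times\dots\times\Sigma_N$ of finite alphabets. A *$k$-term* is a conjunction of at most $k$ conditions $x_i=v$. A *$k$-decision list* [Riv87], or list of *width* $k$, is a sequence of items $(T_i,b_i)$. Each $T_i$ is a $k$-term, each $b_i$ is a label, and the last term is empty. The first item whose term is true *decides* the input and supplies its label. On $\{0,1\}^n$, at most $(2n+1)^k$ items are needed.

### 2.3 Polynomials and Margins

A real function on $X$ has *degree at most $r$* if it is a sum of functions that each depend on at most $r$ coordinates. We write $\|p\|=\max_x|p(x)|$. The *margin* of $f$ in degree $r$ is
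$$\max_p\min_x f(x)p(x)=\min_D\max_p\mathbf E_D[fp],$$
where $\deg p\le r$ and $\|p\|\le1$. The equality is the minimax theorem.

**Definition 2.2** *A function $f$ is $(r,a)$-hard if its margin in degree $r$ is at most $2^{-a}$.*

We use two equivalent forms of this property.

- Every $p$ of degree at most $r$ with $fp\ge1$ everywhere has $\|p\|\ge2^a$.
- There is a *hard distribution* $D$ with $|\mathbf E_D[fp]|\le2^{-a}\|p\|$ for every $p$ of degree at most $r$.

**Fact 2.3 ([Bei94])** *For each $s\ge1$, some 1-decision list on $5s^3$ bits is $(s,s)$-hard.*

We recall the argument. Take $s$ blocks of $m=5s^2$ bits. Output $(-1)^j$, where $j$ is the last nonzero block, with $j=0$ if there is none. By symmetrization and Markov's inequality, a polynomial of degree at most $s$ on $\{0,1\}^m$ can equal $1$ at $0$ and lie in $[-2,0]$ elsewhere only if $m\le4s^2$. So if $fp\ge1$, we can make the blocks nonzero one after another and double $|p|$ each time.

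For $r<m$, let $B(m,r)$ be the maximum of $|p(0)|$ over all $p$ of degree at most $r$ with $|p|\le1$ on $\{0,1\}^m\setminus\{0\}$. By duality, there is a signed measure $\sigma$ on the nonzero points such that
$$\|\sigma\|_1=B(m,r),\qquad p(0)=\sum_{z\ne0}\sigma(z)p(z)\quad\text{whenever }\deg p\le r.\tag{1}$$

**Fact 2.4** *For an absolute constant $c_0$, we have $B(m,r)\le\min\{2^m,\ 3\cdot2^{c_0r^2/m}\}$.*

The first bound holds because the alternating sum of $p$ over the cube vanishes. For the second, an extremal $p$ gives an approximation $1-p/p(0)$ of OR with error $1/B(m,r)$. Approximating OR with error $\epsilon\in[2^{-m},1/3]$ requires degree $\Omega(\sqrt{m\log(1/\epsilon)})$; see [BCWZ99] and [Wol08, Theorem 1].

## 3 Tools for Weak RFA Non-learnability

For a scenario $\langle f,D\rangle$, let $D^b$ be the unnormalized restriction of $D$ to $f^{-1}(b)$. Two scenarios are *$r$-equivalent* if, for both labels $b$, the measure $D_1^b-D_2^b$ is orthogonal to all functions of degree at most $r$. This says exactly that every oracle call has the same answer distribution in both. Following [BDJ+98], we measure their disagreement by
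$$\Delta=\sum_{x:\,f_1(x)\ne f_2(x)}\min\{D_1(x),D_2(x)\}.$$
A *$(k,r,\gamma)$-pair* consists of two $r$-equivalent scenarios whose targets are $k$-decision lists and for which $\Delta\ge1-\gamma$.

**Lemma 3.1** *If there is a $(k,r,\gamma)$-pair on at most $n$ bits, then $\mathrm{adv}(n,k,r)\le\gamma$.*

**Proof:** Pad the instances with zeros. The learner's output has the same distribution in both scenarios, and the two errors of any fixed hypothesis sum to at least $\Delta$. So one expected error is at least $(1-\gamma)/2$. □

The next lemma makes approximate equivalence exact. This is why our bounds do not depend on the sample size.

**Lemma 3.2** *Consider two scenarios with targets of width $k\ge1$ and with $\Delta\ge1-\gamma$. Suppose that $|\langle D_1^b-D_2^b,p\rangle|\le\epsilon\|p\|$ for both $b$ and all $p$ of degree at most $r$. Then, for every $m>r$, adding $2m$ bits yields a $(k,r,\gamma+\epsilon B(m,r))$-pair.*

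**Proof:** Write $\mu\equiv\nu$ if $\mu-\nu$ is orthogonal to all functions of degree at most $r$. This relation is preserved under tensoring with a signed measure. By the Hahn–Banach theorem, there are $\rho^b\equiv D_1^b-D_2^b$ with $\|\rho^b\|_1\le\epsilon$.

Add two blocks $z^+,z^-$ of $m$ bits, and put all items $(z_i^b=1,\,b)$ at the front of both lists. Let $e_0$ be the point mass at $0^m$, so that $e_0\equiv\sigma$ by (1). Set
$$\tau^+=\rho^+\otimes\sigma\otimes e_0,\qquad \tau^-=\rho^-\otimes e_0\otimes\sigma .$$
Both new lists output $b$ on the support of $\tau^b$. Define nonnegative measures
$$M_1=D_1\otimes e_0\otimes e_0+\sum_b\max\{-\tau^b,0\},\qquad M_2=D_2\otimes e_0\otimes e_0+\sum_b\max\{\tau^b,0\}.$$
Then $M_1^b-M_2^b=(D_1^b-D_2^b)\otimes e_0\otimes e_0-\tau^b\equiv0$.

In particular, $M_1$ and $M_2$ have the same total mass. It equals $1+(\|\tau^+\|_1+\|\tau^-\|_1)/2\le1+\epsilon B(m,r)$. After normalization, the scenarios are $r$-equivalent and $\Delta\ge(1-\gamma)/(1+\epsilon B(m,r))$. □

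If $f$ is $(r,a)$-hard with hard distribution $D$, then the lemma applies to $\langle f,D\rangle$ and $\langle-f,D\rangle$ with $\gamma=0$ and $\epsilon=2^{-a}$.

We pass between instance spaces by encodings. A *$w$-local encoding* assigns to each $y\in X$ a distribution $E_y$ on another product space. For each $i$ and $v$, there must be a disjunction of $w$-terms that, on the support of every $E_y$, is true exactly when $y_i=v$. The supports are then disjoint.

Substituting these disjunctions into a $k$-decision list and expanding gives a $wk$-decision list with value $f(y)$ on the support of $E_y$. Thus scenarios can be encoded, and $\Delta$ does not change. For a function $p$ on the new space, put $p^E(y)=\mathbf E_{x\sim E_y}[p(x)]$. Testing the encoding of $D^b$ against $p$ is the same as testing $D^b$ against $p^E$.

**Lemma 3.3** *Let $1\le\lambda\le n$ and $k\le n$, and let $t\ge\log n$ be an integer. Suppose there is a $(w,d,\gamma)$-pair, with $d\ge1$ and $\gamma<1$, on $N$ coordinates with alphabets of size at most $2^t$. If*
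$$Nt\le\frac{n}{32\lambda^3}\qquad\text{and}\qquad 6w\lambda\ln(4\lambda)\,\frac nd\le k,$$
*then $\mathrm{adv}(n,k,r)\le\gamma$ for all $r\le(n+k)/2-n/\lambda$.*

The proof combines coset coding [OW84] with the extension step of [BDJ+98]. It is given in Appendix A.1.

## 4 Distribution-free Weak Learning of Decision Lists

### 4.1 Results for Wide Lists

**Theorem 4.1** *There is a constant $C$ such that the following holds for all sufficiently large $n$. Let $\lambda=2^{\sqrt{\log n}}$. If $\lambda^C\le k\le n$ and $r\le(n+k)/2-n/\lambda$, then*
$$\mathrm{adv}(n,k,r)\le2^{-2^{k/\lambda^C}}.$$

The proof uses three operations on lists. The first raises the degree. Its analysis is deferred to Appendix A.2.

**Lemma 4.2** *Let $X$ have $N$ coordinates with alphabets of size at most $q$, where $q>2N$. There is a 2-local encoding of $X$ by $2N$ coordinates, with alphabets of size at most $2Nq$, that has the following property. If $1\le d\le N$ and $\deg p\le N^{1/3}d^{2/3}/8$, then some $Q$ of degree at most $d$ satisfies*
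$$\|p^E-Q\|\le2^{-3d/4}\|p\|.$$

The second operation lowers the margin by chaining copies of a list. It is a variant of Beigel's argument; see also Thaler [Tha16].

**Lemma 4.3** *Let $f$ be an $(r,a)$-hard $k$-decision list on $X$, and let $m>r$. For every $L\ge1$, some $(k+1)$-decision list on $(\{0,1\}^m\times X)^L$ is $(r,\,L(a-\log B(m,r)))$-hard.*

**Proof:** On input $(z_1,y_1,\dots,z_L,y_L)$, let $F=f(y_j)$ for the largest $j$ with $z_j\ne0$, and let $F=1$ if there is none. To write $F$ as a list, go through $j=L,\dots,1$ and conjoin the list for $f(y_j)$ with each bit of $z_j$ in turn.

Let $D$ be hard for $f$, and suppose that $Fp\ge1$ and $\deg p\le r$. Obtain $p_j$ from $p$ by setting $z_i=0$ and averaging $y_i$ over $D$, for all $i>j$. The sign of $p$ does not depend on the averaged variables. Hence $p_0\ge1$, and $p_j$ has sign $f(y_j)$ whenever $z_j\ne0$.

Fix the first $j-1$ blocks. By (1),
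$$|p_{j-1}|\le\sum_{z\ne0}|\sigma(z)|\,\mathbf E_{y\sim D}\big[f(y)p_j(z,y)\big]\le B(m,r)\,2^{-a}\|p_j\|.$$
Since $p_L=p$, the claim follows. □

Alternating the two operations makes both hardness parameters nearly linear in the number of coordinates.

**Lemma 4.4** *Let $\ell\ge1$ and $g\ge g_0=\max\{16,\lceil4c_0\rceil\}$ be integers, and put $N=12^{\ell+2}g^{\ell+3}$. There is a $(g^\ell,g^\ell)$-hard list of width $2^\ell-1$ on $N$ coordinates with alphabets of size at most $(4N)^\ell$.*

**Proof:** For $\ell=1$, use Fact 2.3 and add dummy coordinates.

For the inductive step, let $f$ be the list for $\ell$, with hard distribution $D$. Put $d=g^\ell$ and $r=gd$. Since $N/d\ge(12g)^3$, Lemma 4.2 applies in degree $r$. For $\deg p\le r$ and $\|p\|\le1$, it gives
$$|\mathbf E_D[fp^E]|\le2^{-d}\|Q\|+2^{-3d/4}\le3\cdot2^{-3d/4}.$$
So the encoded list is $(r,\,3d/4-2)$-hard.

Now apply Lemma 4.3 with $m=N$ and $L=4g$. Fact 2.4 gives $\log B(N,r)\le2+c_0d/g\le2+d/4$. Each copy therefore contributes at least $d/2-4\ge d/4$, and the result is $(gd,gd)$-hard. It has $12gN$ coordinates, width $2^{\ell+1}-1$, and alphabets of size at most $2N(4N)^\ell$. □

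Chaining needs new coordinates for every copy. The third operation uses the same coordinates repeatedly, so that only an alphabet grows with $L$. Reuse of variables also underlies the weight bounds of [Pod08].

**Lemma 4.5** *Let $f$ be an $(r,a)$-hard $k$-decision list on $N$ coordinates with alphabets of size at most $q$. Suppose that $1\le r<N$ and $a\ge r\log(576N^3q)$. Then, for every $L\ge1$, there is an $(r,L)$-hard $(k+1)$-decision list on*

- *$2N$ cells, with alphabets of size at most $2N^2q$, and*
- *$r+1$ clock coordinates, with alphabet $\{0,\dots,(r+1)L\}$.*

*Each of its terms mentions at most one clock coordinate.*

**Proof:** A cell holds either a blank $\bot$ or a triple $(c,i,v)$, where $c\in\mathbb Z_{r+1}$ is a *color*, $1\le i\le N$ and $v\in\Sigma_i$. The *time* is the largest clock coordinate. The current color $c$ is the time modulo $r+1$.

The function $F$ runs the list for $f$, reading each condition $y_i=v$ as "some cell holds $(c,i,v)$". For fixed $c$, this is a $k$-decision list in the cells. To write $F$ as a list, go through the times $\tau$ in decreasing order. For each clock coordinate $z_u$, conjoin the list for the color of $\tau$ with $z_u=\tau$.

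Suppose that $Fp\ge1$ and $\deg p\le r$. Let $A_j$ be the maximum of $|p|$ over inputs with time at most $(r+1)j$. Since $A_0\ge1$, it suffices to show that $A_{j+1}\ge2A_j$ for $j<L$. Fix a clock setting $z$, with time at most $(r+1)j$, at which $A_j$ is attained.

*Step 1: freeing all but $r$ cells.* Expand
$$p(z,x)=\sum_J\alpha_J\prod_{(u,v)\in J}[x_u=v],$$
where $J$ ranges over assignments of nonblank symbols to at most $r$ cells. Put $W=12N^3q$, so that there are at most $W/3$ pairs $(u,v)$. Choose $J^*$ to maximize $|\alpha_J|W^{|J|}$. Summing geometric series with ratio $1/3$ gives
$$A_j\le\sum_J|\alpha_J|\le\tfrac32W^r|\alpha_{J^*}|,\qquad \sum_{J\supsetneq J^*}|\alpha_J|\le\tfrac12|\alpha_{J^*}|.$$

Let $I$ be the set of cells in $J^*$. Let $\Xi$ consist of the $2^{|I|}$ assignments to $I$ obtained from $J^*$ by blanking a subset of its cells. Fix any assignment $w$ to the remaining cells. In the alternating sum of $p(z,\xi,w)$ over $\xi\in\Xi$, only monomials with $J\supseteq J^*$ survive. Therefore, for **every** $w$,
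$$\sum_{\xi\in\Xi}|p(z,\xi,w)|\ge\tfrac12|\alpha_{J^*}|\ge\frac{A_j}{3W^r}.\tag{2}$$

*Step 2: advancing the clock.* Some color $c$ does not occur in $J^*$. Choose a time $\tau$ of color $c$ with $(r+1)j<\tau\le(r+1)(j+1)$. Let $Z$ consist of the settings obtained from $z$ by changing a nonempty set of clock coordinates to $\tau$. The set $Z\cup\{z\}$ is a cube of dimension $r+1$, so the alternating sum of $p$ over it vanishes. Hence, for every $x$,
$$|p(z,x)|\le\sum_{z'\in Z}|p(z',x)|.\tag{3}$$

*Step 3: inserting a fresh instance.* Choose $N$ cells outside $I$. Let $w(y)$ put $(c,i,y_i)$ into the $i$-th of them, and blanks into the other cells outside $I$. For $z'\in Z$ and $\xi\in\Xi$, we have $F(z',\xi,w(y))=f(y)$. So the function $y\mapsto p(z',\xi,w(y))$ has sign $f(y)$. It also has degree at most $r$ and is bounded by $A_{j+1}$. Under a hard distribution for $f$, its expected absolute value is thus at most $2^{-a}A_{j+1}$.

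Averaging (2) over $w(y)$ and using (3), we obtain
$$A_j\le3W^r\,2^{2r+1}\,2^{-a}A_{j+1}=6\,(48N^3q)^r\,2^{-a}A_{j+1}\le A_{j+1}/2.\qquad\square$$

**Corollary 4.6** *Let $\ell,g,N$ be as in Lemma 4.4, let $L\ge1$, and let $1\le d\le g^\ell/(6\ell\log N)$. There is a $(2^\ell,d,2^{-L})$-pair on at most $3N$ coordinates. These are $2N$ cells with at most $N^{5\ell}$ symbols, $d+1$ clock coordinates with at most $N^2L$ symbols, and $2d+2$ bits. Each term mentions at most one clock coordinate.*

**Proof:** For $q=(4N)^\ell$, we have $576N^3q\le N^{6\ell}$ and $2N^2q\le N^{5\ell}$. Apply Lemma 4.5 to the list of Lemma 4.4, in degree $d$ and with $L+d+1$ in place of $L$. Then apply Lemma 3.2 to the resulting list and its negation, with $m=d+1$ and $B(d+1,d)\le2^{d+1}$. □

**Proof of Theorem 4.1:** In this proof, the constants in $O(1)$ do not depend on $C$. Put
$$\ell=\lceil\sqrt{\log n}\rceil,\qquad t=\lfloor k/\lambda^{C-1}\rfloor,\qquad L=\lceil2^{k/\lambda^C}\rceil .$$
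Let $g$ be the largest integer for which $N=12^{\ell+2}g^{\ell+3}$ satisfies $3Nt\le n/(32\lambda^3)$. We have $n/t\ge\lambda^{C-1}$ and $12^{\ell+2}g_0^{\ell+3}=\lambda^{O(1)}$. So $g\ge g_0$ if $C$ is large.

Increasing $g$ by one multiplies $N$ by at most $2^{\ell+3}$, so maximality gives $N\ge n/(t\lambda^{O(1)})$. Also $g\le n^{1/\ell}\le\lambda$. For large $C$, it follows that
$$d=\left\lfloor\frac{g^\ell}{6\ell\log N}\right\rfloor\ge\frac{n}{t\lambda^{O(1)}}\ge1 .$$

Take the pair from Corollary 4.6. Since $k/\lambda^C\ge1$ and $\lambda$ grows faster than every power of $\log n$, both $N^{5\ell}$ and $N^2L$ are at most $2^t$, and $t\ge\log n$. The width is $w=2^\ell\le2\lambda$. Hence
$$6w\lambda\ln(4\lambda)\,\frac nd\le t\lambda^{O(1)}\le k$$
for large $C$. Lemma 3.3 now gives $\mathrm{adv}(n,k,r)\le2^{-L}$. □

### 4.2 Results for Narrow Lists

For constant width, the same construction works up to a nearly linear focus.

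**Theorem 4.7** *For every $0<\delta<1$ there is a constant $c$ such that, for each fixed $k\ge c$ and all sufficiently large $n$,*
$$\mathrm{adv}(n,k,\lfloor n^{1-\delta}\rfloor)\le2^{-n^{\delta(k-c)}}.$$

**Proof:** Put $\ell=\lceil12/\delta\rceil$, $s=\lceil25\ell/\delta\rceil$ and $c=2^\ell s+2/\delta$. Let $t=k-2^\ell s$. Apply Corollary 4.6 with
$$g=\lceil n^{(1-\delta/2)/\ell}\rceil,\qquad d=\lfloor n^{1-\delta}\rfloor,\qquad L=\lceil n^{\delta t-2}\rceil=\lceil n^{\delta(k-c)}\rceil .$$
Then $N=O(n^{1-\delta/4})$, and the condition on $d$ holds for large $n$.

Write each cell as $s$ digits in base $\lceil n^{\delta/5}\rceil$. Write each clock coordinate as $t$ digits in base $\lfloor n^\delta/(4k)\rfloor$. These digits suffice because $N^{5\ell}\le n^{5\ell}$ and $N^2L=o(n^{\delta t})$. Represent each digit by the indicator bits of its possible values.

The clock takes at most $n/2$ bits, and everything else takes $o(n)$ bits. Each bit depends on one old coordinate, so $d$-equivalence is preserved. Each term becomes a conjunction of at most $2^\ell s+t=k$ bits. Lemma 3.1 completes the proof. □

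For polylogarithmic width, we keep the focus $(n+k)/2-o(n)$ and settle for a singly exponential bound. The proof is in Appendix A.3.

**Theorem 4.8** *For all sufficiently large $n$, if $\log^3n\le k\le n$ and $r\le(n+k)/2-n/(\log n)^{1/16}$, then $\mathrm{adv}(n,k,r)\le2^{-n^{1/4}}$.*

## 5 Positive Results

We now examine how far these theorems could be improved. The first bound is essentially the weak learner of [BDJ+98].

**Lemma 5.1** *If every $k$-decision list on $n$ bits has margin at least $\gamma$ in degree $r$, then $\mathrm{adv}(n,k,r)\ge\gamma$. In particular, $\mathrm{adv}(n,k,k)\ge2^{-(2n+1)^k}$.*

**Proof:** Fix an optimal polynomial for each of the finitely many functions in the class. For each such $p$, the learner can estimate $\mathbf E_D[fp]$ to any accuracy and confidence. It picks the best $p$ and draws $h$ so that $\mathbf E[h(x)]=p(x)$ for all $x$. Its advantage is at least $\gamma$, up to an arbitrarily small loss.

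For a list with $M$ items, the polynomial $\sum_i2^{-i}b_iT_i$ shows that the margin in degree $k$ is at least $2^{-M}$. □

So for $r\ge k$, Theorem 4.1 determines $\log\log(1/\mathrm{adv})$ up to a factor $n^{o(1)}$. For fixed $\delta$ and large fixed $k$, Theorem 4.7 gives $\mathrm{adv}(n,k,r)=2^{-n^{\Theta(k)}}$ throughout $k\le r\le n^{1-\delta}$.

The next result shows that the doubly exponential behavior ends near $n/2$ when $k=o(n)$. It rests on a spectral bound for the graph of sensitive edges, of the kind studied in [ABK+21].

**Theorem 5.2** *If $k\ge1$ and $n/2+\sqrt{kn}\le r\le n$, then $\mathrm{adv}(n,k,r)\ge2^{-n/2}/\sqrt{n+1}$.*

**Proof:** Fix a $k$-decision list $f$ and a distribution $D$, and put $\varphi=Df$. Direct each edge of the cube on which $f$ changes away from the endpoint decided by the earlier item. The flipped variable must occur in that item. Hence out-degrees are at most $k$, while in-degrees are at most $n$.

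For an edge directed from $x$ to $x'$, use
$$2D(x)D(x')\le\sqrt{n/k}\,D(x)^2+\sqrt{k/n}\,D(x')^2 .$$
Let $x^{(i)}$ be $x$ with bit $i$ flipped, and let $\|\cdot\|_2$ be the unnormalized Euclidean norm. Summing over edges gives
$$\sum_{x,i}\varphi(x)\varphi(x^{(i)})\ge-2\sqrt{kn}\,\|\varphi\|_2^2 .$$
The left side equals $\sum_j(n-2j)\|\varphi_j\|_2^2$, where $\varphi_j$ is the part of $\varphi$ of Fourier order $j$. Thus $\sum_jj\|\varphi_j\|_2^2\le r\|\varphi\|_2^2$.

It follows that $p=\sum_{j\le r}\varphi_j$ satisfies $\|p\|_2^2\ge\|\varphi\|_2^2/(r+1)\ge2^{-n}/(n+1)$. Finally, $\mathbf E_D[fp]=\|p\|_2^2\ge\|p\|_2\,\|p\|$. Since $D$ was arbitrary, this bounds the margin, and Lemma 5.1 applies. □

**Corollary 5.3** *Let $\lambda$ and $C$ be as in Theorem 4.1. If $\lambda^{C+1}\le k=o(n)$, then the least focus at which $k$-DL can be learned with advantage $2^{-n}$ is $(1/2+o(1))n$.*

Finally, the width $\log^3n$ in Theorem 4.8 cannot be replaced by $o(\log n)$. For $\epsilon<0.1$, every $k$-CNF has a pointwise $\epsilon$-approximation of degree $O(n^{k/(k+1)}\log^{2/(k+1)}(1/\epsilon))$ [CFPS26, Theorem 8]. The event that a given item decides the input is a $k$-CNF. Approximate each such event with $\epsilon=n^{-1}(2n+1)^{-k}$ and take the signed sum. For $k=o(\log n)$, this gives margin at least $1-2/n$ in degree $o(n)$.

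## 6 Further Research

For $k$ proportional to $n$, the doubly exponential regime ends somewhere between $(n+k)/2-o(n)$ and $n/2+\sqrt{kn}$. We do not know where. Theorem 5.2 guarantees only an exponentially small advantage, and it would be interesting to know whether focus $n/2+o(n)$ gives a constant advantage for polylogarithmic $k$. One may also ask whether the factor $\lambda^C$ in Theorem 4.1 can be replaced by a power of $\log n$. The obstacle in our proof is that every round of Lemma 4.4 doubles the width.

## References

[ABK+21] S. Aaronson, S. Ben-David, R. Kothari, S. Rao, and A. Tal. Degree vs. approximate degree and quantum implications of Huang's sensitivity theorem. In *STOC*, 2021.

[AS04] S. Aaronson and Y. Shi. Quantum lower bounds for the collision and the element distinctness problems. *Journal of the ACM*, 51(4), 2004.

[BCWZ99] H. Buhrman, R. Cleve, R. de Wolf, and C. Zalka. Bounds for small-error and zero-error quantum algorithms. In *FOCS*, pages 358–368, 1999.

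[BDD93] S. Ben-David and E. Dichterman. Learning with restricted focus of attention. In *COLT*, pages 287–296, 1993.

[BDJ+98] A. Birkendorf, E. Dichterman, J. Jackson, N. Klasner, and H. U. Simon. On restricted-focus-of-attention learnability of Boolean functions. *Machine Learning*, 30:89–123, 1998. Also in *COLT*, 1996. Statement numbers refer to the preliminary version.

[Bei94] R. Beigel. Perceptrons, PP, and the polynomial hierarchy. *Computational Complexity*, 4:339–349, 1994.

[BIVW16] A. Bogdanov, Y. Ishai, E. Viola, and C. Williamson. Bounded indistinguishability and the complexity of recovering secrets. In *CRYPTO*, 2016.

[BT17] M. Bun and J. Thaler. A nearly optimal lower bound on the approximate degree of AC⁰. In *FOCS*, 2017.

[BT19] M. Bun and J. Thaler. The large-error approximate degree of AC⁰. In *RANDOM*, 2019.

[CFPS26] X. Chen, A. Fatehpuria, S. Patel, and R. Servedio. Learning depth-3 circuits with polynomial savings. arXiv:2609.18166, 2026.

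[OW84] L. H. Ozarow and A. D. Wyner. Wire-tap channel II. *AT&T Bell Laboratories Technical Journal*, 63, 1984.

[Pod08] V. V. Podolskii. A uniform lower bound on weights of perceptrons. In *CSR*, 2008.

[Riv87] R. L. Rivest. Learning decision lists. *Machine Learning*, 2:229–246, 1987.

[Sha79] A. Shamir. How to share a secret. *Communications of the ACM*, 22(11), 1979.

[She22] A. A. Sherstov. The approximate degree of DNF and CNF formulas. In *STOC*, 2022. Full version: arXiv:2209.01584.

[Tha16] J. Thaler. Lower bounds for the approximate degree of block-composed functions. In *ICALP*, 2016.

[Wol08] R. de Wolf. A note on quantum algorithms and the minimal degree of ε-error polynomials for symmetric functions. *Quantum Information and Computation*, 8(10), 2008.

[Zha12] M. Zhandry. How to construct quantum random functions. In *FOCS*, 2012.

# Appendix

## A Proofs of Sections 3 and 4

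### A.1 Proof of Lemma 3.3

Put $\eta=1/(4\lambda)$, $k'=\min\{k,\lfloor n/\lambda\rfloor\}$, $j=k-k'$ and $n'=n-j$. Then $k'\ge k/(2\lambda)$ and $n'\ge n/(2\lambda)$, so $Nt\le\eta^2n'$. Also $d<N$, because the two scenarios differ. We first build a pair on $n'$ bits.

Regard an instance as a vector $y\in\mathbb F_2^{Nt}$ with $N$ blocks of $t$ bits. Let $s=n'-Nt$. Choose a random $Nt\times s$ matrix $M$ as follows. Independently for every block and column, the corresponding segment is *active* with probability $\min\{1,\ln(1/\eta)/d\}$. Active segments are uniform in $\mathbb F_2^t$, and the others are zero.

Put $\mu=n'\ln(1/\eta)/d$. Then $\mu\ge n'/N\ge16t$. By the Chernoff bound, some block has more than $2\mu$ active segments with probability at most $Ne^{-\mu/3}\le n^{-4}$.

Suppose that $\alpha\in\mathbb F_2^{Nt}$ has more than $d$ nonzero blocks. The entries of $M^{\mathsf T}\alpha$ are independent, and each is 1 with probability at least $(1-\eta)/2$. Since $(1/2-2\eta)n'\le(1/2-3\eta/2)s$, Hoeffding's inequality gives
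$$\Pr\big[\,|M^{\mathsf T}\alpha|\le(1/2-2\eta)n'\,\big]\le e^{-2\eta^2s}\le e^{-\eta^2n'}.$$
There are at most $2^{\eta^2n'}$ vectors $\alpha$, so the union of these events has probability at most $2/e$. We may therefore fix $M$ for which none of the bad events occurs.

Encode $y$ by $(y+Mu,\,u)$, with $u$ uniform in $\mathbb F_2^s$. Each block of $y$ is determined by at most $t+2\mu\le3\mu$ fixed bits. So the encoded lists have width at most $3w\mu\le k/(2\lambda)\le k'$.

Let $p$ be the parity indexed by $(\alpha,\alpha')$. Then $p^E(y)=(-1)^{\alpha\cdot y}$ if $\alpha'=M^{\mathsf T}\alpha$, and $p^E=0$ otherwise. Thus $\deg p\le(1/2-2\eta)n'$ implies $\deg p^E\le d$. We have obtained a $(k',\lfloor(1/2-2\eta)n'\rfloor,\gamma)$-pair on $n'$ bits.

Now use the construction of [BDJ+98, Lemma 3.2]: add a uniform bit, and exchange the two scenarios when it is 1. This preserves $\Delta$ and adds one to the width. It also adds one to the focus. Indeed, a call that omits the new bit sees the same mixture in both scenarios, and a call that includes it has only the old focus left.

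After $j$ repetitions, we have a pair of width $k$ on $n$ bits. Its scenarios are $r$-equivalent for every integer $r$ up to
$$j+(1/2-2\eta)n'\ge\frac{n+j}2-2\eta n\ge\frac{n+k}2-\frac n\lambda .$$
Lemma 3.1 completes the proof. □

### A.2 Proof of Lemma 4.2

We split each coordinate into two shares by Shamir's scheme [Sha79] and shuffle the shares. The analysis places the shuffle in a one-parameter family of distributions. Interpolation of this kind is familiar from collision lower bounds [AS04, Zha12]. Our family is given by a Pólya urn.

**The encoding.** Embed the alphabets in a field $\mathbb F$ with $q\le|\mathbb F|\le2q$. Fix distinct nonzero $\xi_1,\dots,\xi_{2N}\in\mathbb F$. Choose a uniformly random two-to-one map $\pi:[2N]\to[N]$ and independent uniform $s_1,\dots,s_N\in\mathbb F$. Coordinate $u$ of the encoding is
$$\big(\pi(u),\ y_{\pi(u)}+s_{\pi(u)}\xi_u\big).\tag{4}$$
The two coordinates with index $i$ determine $y_i$, so the encoding is 2-local.

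**The family.** Let $r=\lfloor N^{1/3}d^{2/3}/8\rfloor\le N/8$. We may assume that $r\ge1$ and $\|p\|=1$. Write $p=\sum_Ip_I$, where $p_I$ depends on a set $I$ of $r$ coordinates.

Generate $\pi(1),\dots,\pi(2N)$ from an urn with parameter $\beta$. Each index starts with weight 1, is drawn with probability proportional to its weight, and gains weight $\beta$ when drawn. This is a valid process for every $\beta\ge0$. It is also valid for $\beta=-1/2$, where it produces a uniform two-to-one map. In both cases the draws are exchangeable. Hence a map $\pi_I:I\to[N]$ that uses index $i$ exactly $a_i$ times has probability
$$P_\beta(\pi_I)=\frac{\prod_{i=1}^N\prod_{j=0}^{a_i-1}(1+j\beta)}{\prod_{j=0}^{r-1}(N+j\beta)}.$$
Using (4) to form the coordinates, define the rational function
$$R_y(\beta)=\sum_I\sum_{\pi_I}P_\beta(\pi_I)\ \mathbf E_s[\,p_I\mid\pi_I\,].$$
For valid $\beta$, this is an expectation of $p$. So $R_y(-1/2)=p^E(y)$, and $|R_y(\beta)|\le1$ for all $\beta\ge0$.

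**Expansion at $-1$.** Write $R_y(\beta)=\sum_jQ_j(y)(\beta+1)^j$. Suppose that $\pi_I$ uses exactly $m$ indices more than once. Then $P_\beta(\pi_I)$ has a zero of order $m$ at $\beta=-1$. An index used only once contributes an independent uniform field element. So $\mathbf E_s[p_I\mid\pi_I]$ depends on at most $m$ coordinates of $y$. It follows that $\deg Q_j\le j$.

**Size of the coefficients.** Consider
$$H(\zeta)=R_y(-\zeta^2)\prod_{j=1}^{r-1}\frac{1-\zeta\sqrt{j/N}}{1+\zeta\sqrt{j/N}}.$$
The product cancels all poles in the right half-plane. On the imaginary axis, we have $|H|\le1$. Since $H$ is rational, it therefore has no pole at infinity. By the maximum principle, $|H|\le1$ on the closed right half-plane.

Every complex $\beta$ with $|\beta|\le2$ equals $-\zeta^2$ for some $\zeta$ in this half-plane. For such $\zeta$ and $j<r$, we have $|\zeta|\sqrt{j/N}\le1/2$. Since $(1+x)/(1-x)\le2^{4x}$ on $[0,1/2]$,
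$$\log|R_y(\beta)|\le4\sum_{j<r}\sqrt{2j/N}\le4\sqrt{r^3/N}\le d/4 .$$
The poles of $R_y$ have modulus at least 8. Cauchy's estimate on the circle $|\beta+1|=1$ thus gives $\|Q_j\|\le2^{d/4}$.

Finally, $Q=\sum_{j\le d}2^{-j}Q_j$ has degree at most $d$, and
$$\|p^E-Q\|\le2^{d/4}\sum_{j>d}2^{-j}=2^{-3d/4}.\qquad\square$$

### A.3 Proof of Theorem 4.8

Here we iterate Lemma 4.2 without chaining, and restore exact equivalence after each step. Fix $0<c_1\le1/8$ with $c_0c_1^2\le1/4$.

Take a $(w,d,\gamma)$-pair on $N\ge d$ coordinates, and put $d'=\lfloor c_1N^{1/3}d^{2/3}\rfloor$. Encode both scenarios by Lemma 4.2. The measures $D_1^b-D_2^b$ are orthogonal to $Q$ and have $\ell_1$ norm at most 2. So the encoded scenarios satisfy the hypothesis of Lemma 3.2 in degree $d'$, with $\epsilon=2\cdot2^{-3d/4}$. Since $d'^2/N\le c_1^2d$, Fact 2.4 gives $B(N,d')\le3\cdot2^{d/4}$. Taking $m=N$, we obtain a
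$$(2w,\ d',\ \gamma+6\cdot2^{-d/2})\text{-pair on }4N\text{ coordinates}.$$

Put $\lambda=(\log n)^{1/16}$, $\ell=\lceil\log_{3/2}\log n\rceil$ and $t=\lceil(\ell+1)\log(4n)\rceil$. Let $s$ be the largest integer with $4^\ell\cdot7s^3t\le n/(32\lambda^3)$, so that $s=n^{1/3-o(1)}$. Fact 2.3 and Lemma 3.2, with $m=s^3$, give a $(1,s,2^{2-s})$-pair on $7s^3$ bits. Apply the step above $\ell$ times.

Let $N_i=4^i\cdot7s^3$ and $d_i$ be the parameters after $i$ steps. Put $\rho_i=d_i/N_i$ and $\kappa=(c_1/8)^3$. As long as $c_1d_i\ge1$, rounding loses at most a factor 2, so $\rho_{i+1}\ge(c_1/8)\rho_i^{2/3}$. By induction,
$$\rho_i\ge\kappa\,\rho_0^{(2/3)^i}\qquad\text{and hence}\qquad d_i\ge\kappa s .$$
For large $n$, this also maintains the condition $c_1d_i\ge1$. Since $\rho_0\ge1/n$, we get $\rho_\ell\ge\kappa/2$, and thus $n/d_\ell=O(\lambda^3t)$.

After $i$ steps, the alphabets have size at most $(4n)^{i+1}\le2^t$. The final width is $w=2^\ell=O(\log^{1.71}n)$, and
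$$\gamma\le2^{2-s}+6\ell\,2^{-\kappa s/2}\le2^{-n^{1/4}}.$$
Moreover,
$$6w\lambda\ln(4\lambda)\,\frac n{d_\ell}=O\big(\log^{2.96}n\,(\log\log n)^2\big)\le\log^3n .$$
The theorem follows from Lemma 3.3. □

## B Summary of Bounds on the Advantage

In the table, $\lambda=2^{\sqrt{\log n}}$ and $n$ is sufficiently large.

| Width $k$ | Focus $r$ | $\mathrm{adv}(n,k,r)$ | Result |
|---|---|---|---|
| $k\ge\lambda^C$ | $r\le(n+k)/2-n/\lambda$ | $\le2^{-2^{k/\lambda^C}}$ | Theorem 4.1 |
| $k\ge\log^3n$ | $r\le(n+k)/2-n/(\log n)^{1/16}$ | $\le2^{-n^{1/4}}$ | Theorem 4.8 |
| fixed $k\ge c(\delta)$ | $r\le n^{1-\delta}$ | $\le2^{-n^{\delta(k-c)}}$ | Theorem 4.7 |
| $k\ge1$ | $r\ge k$ | $\ge2^{-(2n+1)^k}$ | Lemma 5.1 |
| $k\ge1$ | $r\ge n/2+\sqrt{kn}$ | $\ge2^{-n/2}/\sqrt{n+1}$ | Theorem 5.2 |
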